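# Linear Convergence of $\ell^1+\ell^1$ Regularization under Randomly Located Impulsive Noise and Its Breakdown Threshold

Claude

*Autonomous unpublished manuscript*

We study $\ell^1+\ell^1$ regularization for a fixed linear operator, for instance any bounded operator from $\ell^2$ to $\ell^1$. The exact solution is assumed to be sparse and to be the only solution of least weighted $\ell^1$ norm. The paper has three parts. First, we prove a linear error bound that involves only the nonimpulsive part of the noise. The impulses have independent random locations and arbitrary amplitudes, and their admissible density is determined by a mean width $W$ of the operator at the solution. Second, we prove a converse for salt-and-pepper noise. The critical fraction of clean data lies between $W/(1+W)$ and $W/(1-W)$, up to an explicit fluctuation term, provided $W<1/2$. It is therefore asymptotic to $W$ when $W\to0$ and the fluctuation term is $o(W)$. Third, we find the order of $W$ for finely sampled ill-posed problems. For an injective compact operator into the continuous functions, sampled at $m$ equidistributed points, of the order of $\sqrt m$ clean data are necessary and sufficient for the method under salt-and-pepper noise.

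## 1. Introduction

Our subject is the linear equation
$$Ax=y,\tag{1}$$
which may be ill-posed and has a solution $x^\dagger$ with finitely many nonzero coefficients in an orthonormal basis $(\varphi_\gamma)$. When the measured data $y^\delta$ contain impulsive noise, a common approximation is a minimizer $x_\alpha^\delta$ of the $\ell^1+\ell^1$ functional
$$\mathcal F_\alpha(x)=\|Ax-y^\delta\|_{1}+\alpha R(x),\qquad R(x)=\sum_\gamma\omega_\gamma|\langle\varphi_\gamma,x\rangle| .\tag{2}$$

Ding, Zhao, and Dou [1, Theorems 8 and 9] assumed a source condition, finite basis injectivity (FBI), and $\|y^\delta-y\|_1\le\delta$. They proved
$$\|x_\alpha^\delta-x^\dagger\|_{2}=O(\delta^{1-\epsilon})\qquad\text{and}\qquad\|x_\alpha^\delta-x^\dagger\|_{2}=O(\delta)\tag{3}$$
for an a priori choice of $\alpha$ and for the discrepancy principle, respectively. Burger and Osher [2] had observed that a small fixed $\alpha$ can be used when the fidelity is a norm. Grasmair et al. [3] characterized the linear rate of $\ell^1$ regularization, Flemming [4] treated noninjective operators, and Flemming and Gerth [5] removed the source condition for injective ones. In all these estimates $\delta$ bounds the entire noise, so one large impulse makes them uninformative.

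Hohage and Werner [6] allowed arbitrary noise on a set of measure $\eta$ and noise of $L^1$ norm $\varepsilon$ elsewhere. In the most favorable case their bound is $O(\varepsilon+\eta^p)$, where $p$ depends on the smoothing of the operator. König et al. [7] extended this analysis to exponentially ill-posed problems. These results need neither sparsity nor random locations, but the bounds tend to zero only if the corrupted set shrinks.

Exact removal of impulses is well known for random matrices [8–12]. Wright and Ma [9] and Nguyen and Tran [11] admit corrupted fractions close to one. For Gaussian or randomly rotated matrices, recovery thresholds are described by the Gaussian geometry of descent cones [13, 14]. For a prescribed matrix there are sufficient conditions of restricted eigenvalue and spreadness type [15, 16]. We know of no earlier result that locates the threshold for a general prescribed operator, which is the situation in ill-posed problems.

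In this paper we write
$$y^\delta=y+e+z,\qquad\|e\|_1\le\delta,\tag{4}$$
with no bound on the impulses $z$. Independently of the others, each datum may be raised with probability $(1-\theta)/2$ and may be lowered with the same probability. This covers salt-and-pepper noise on a fraction $1-\theta$ of the data and arbitrary values on a fraction $(1-\theta)/2$. The relevant quantity is
$$W=\mathbb E\sup\{\langle\varepsilon,Ah\rangle:\ \|Ah\|_1\le1,\ R(x^\dagger+th)\le R(x^\dagger)\text{ for some }t>0\},\tag{5}$$
where $\varepsilon$ is a sequence of independent uniform signs. Under hypotheses implied by those of [1], Theorems 13 and 14 state the following.

- If $\theta>(1+\theta)W$, then a suitable fixed $\alpha$ gives $R(x_\alpha^\delta-x^\dagger)=O(\delta)$, uniformly in the amplitudes of $z$. In particular, recovery is exact for $\delta=0$.
- If $\theta<(1-\theta)W$ and the noise is of salt-and-pepper type, then the error is bounded away from zero uniformly in $\alpha$, even for $\delta=0$.

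Each statement holds outside an event of probability at most $3\exp(-c\mu^2/V^2)$. Here $\mu$ is the slack in the respective inequality, and $V$ is the supremum of $\|Ah\|_2$ over the set in (5). The two thresholds agree asymptotically, including the constant, when $V\ll W\ll1$. We show that this regime occurs for finitely smoothing operators in a wavelet basis.

The use of a mean width of the descent cone is modeled on [13, 14]. Two steps preserve the constant for a prescribed operator. One is a variant of the Ledoux–Talagrand contraction principle [17] that needs no symmetrization. The other replaces a random Lagrange multiplier by a deterministic one.

The paper is arranged as follows. Section 2 treats well-posedness and a fixed corrupted set. Section 3 contains the probabilistic tools, and Section 4 the main theorems. Section 5 adapts the discrepancy principle to (4). In Section 6 we estimate $W$ for two classes of ill-posed problems.

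## 2. Regularization Properties

*2.1. Notation and Assumptions.* Let $X$ be a real Hilbert space with a finite or countable orthonormal basis $(\varphi_\gamma)_{\gamma\in\Lambda}$. We write $x_\gamma=\langle\varphi_\gamma,x\rangle$ and assume $\omega_\gamma\ge\omega_{\min}>0$. The space $X_1=\{x:R(x)<\infty\}$ carries the norm $R$. Since $\omega_{\min}\|x\|_2\le R(x)$, our upper error bounds also apply to the norm in (3).

The data are indexed by a finite or countable set $I$. Throughout, $A:X_1\to\ell^1(I)$ is bounded and linear. If $\Lambda$ is infinite, we require
$$\|A\varphi_\gamma\|_1/\omega_\gamma\to0.\tag{6}$$
Every bounded operator $A:X\to\ell^1$, as considered in [1], satisfies (6), because weakly null sequences in $\ell^1$ are norm null. We write $t_\pm=\max\{\pm t,0\}$. In Sections 2–5, $c$ and $C$ denote positive absolute constants.

*Definition 1.* Let $E_+,E_-\subset I$. Data of the form (4) with $z\in\ell^1$ are *admissible* if $z_i>0$ only for $i\in E_+$ and $z_i<0$ only for $i\in E_-$.

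*Definition 2.* The sets $E_\pm$ are *random with margin* $\theta\in(0,1]$ if the pairs $(1_{E_+}(i),1_{E_-}(i))$, $i\in I$, are independent and
$$\mathbb P(i\in E_+)=\mathbb P(i\in E_-)=(1-\theta)/2 .$$
We speak of *salt-and-pepper noise* if in addition $E_+\cap E_-=\emptyset$.

For salt-and-pepper noise, $\theta$ is the probability that a datum is clean. The choice $E_+=E_-$ permits arbitrary values on a random set. The vectors $e$ and $z$ may depend on $E_\pm$ in any way.

*Assumption 3.* The element $x^\dagger\ne0$ has finite support $S=\{\gamma:x^\dagger_\gamma\neq0\}$ and is the unique minimizer of $R$ among the solutions of (1).

The directional derivative of $R$ at $x^\dagger$ is the sublinear functional
$$D(h)=\sum_{\gamma\in S}\omega_\gamma\operatorname{sign}(x^\dagger_\gamma)h_\gamma+\sum_{\gamma\notin S}\omega_\gamma|h_\gamma| .$$
We have $R(x^\dagger+th)-R(x^\dagger)\ge tD(h)$ for $t>0$, with equality for small $t$. Moreover,
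$$D(h)\le0\quad\Longrightarrow\quad R(h)\le2\sum_{\gamma\in S}\omega_\gamma|h_\gamma|.\tag{7}$$
Put $K=\{h\in X_1:D(h)\le0,\ \|Ah\|_1\le1\}$ and
$$L=\sup_{h\in K}R(h),\qquad M=\sup_{h\in K}(-D(h)),\qquad V=\sup_{h\in K}\|Ah\|_2,\qquad W=\mathbb E\sup_{h\in K}\langle\varepsilon,Ah\rangle .$$
The last definition agrees with (5). Since $X_1$ is separable, all suprema may be taken over countable sets.

*2.2. Well-Posedness and Convergence Rate.* The next statement is essentially known; compare [3].

**Proposition 4.** *For $\alpha>0$ and $y^\delta\in\ell^1$, the functional $\mathcal F_\alpha$ has a minimizer. For a finitely supported solution $x^\dagger\ne0$, Assumption 3 is equivalent to $L<\infty$. In that case $0<M\le L$, $0<V\le CW$, and*
$$D(h)\ge D(h)_+-M\|Ah\|_1\qquad(h\in X_1).\tag{8}$$

*Proof.* An $R$-bounded sequence has a coordinatewise convergent subsequence. Along it, the images under $A$ converge by (6), while $R$ and $D$ are lower semicontinuous by Fatou's lemma. This gives existence.

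Suppose $L=\infty$. Then there are $h_k$ with $D(h_k)\le0$, $R(h_k)=1$, and $Ah_k\to0$. A coordinatewise limit $h$ of a subsequence satisfies $D(h)\le0$ and $Ah=0$, and $h\neq0$ by (7). For small $t>0$, the solution $x^\dagger+th$ violates Assumption 3. Conversely, if $Ax=y$ and $R(x)\le R(x^\dagger)$, then all positive multiples of $x-x^\dagger$ lie in $K$. So $L<\infty$ forces $x=x^\dagger$.

Under Assumption 3 we have $Ax^\dagger\ne0$. The element $-x^\dagger/\|Ax^\dagger\|_1$ of $K$ shows that $M,V>0$. The bound $M\le L$ follows from $-D\le R$, and (8) follows by homogeneity. Finally $0\in K$, so Khintchine's inequality gives $W\ge\mathbb E\langle\varepsilon,Ah\rangle_+\ge c\|Ah\|_2$ for $h\in K$. $\square$

*Remark 5.* For sparse $x^\dagger\neq0$, the hypotheses of [1] imply Assumption 3. Indeed, let $\xi=A^*\eta\in\partial R(x^\dagger)$, $Ah=0$, and $D(h)\le0$. Then
$$\sum_{\gamma\notin S}(\omega_\gamma|h_\gamma|-\xi_\gamma h_\gamma)=D(h)-\langle\xi,h\rangle\le0.$$
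Hence $h$ is supported in the finite set $\{\gamma:|\xi_\gamma|=\omega_\gamma\}$, and FBI gives $h=0$.

Assumption 3 is in force until the end of Section 5. We define
$$N(h)=\|Ah\|_1+2D(h)_+/M .$$

**Lemma 6.** *Every seminorm $p$ on $X_1$ that is bounded on $K$ satisfies $p(h)\le N(h)\sup_Kp$. In particular, $R(h)\le LN(h)$ and $\|Ah\|_2\le VN(h)$.*

*Proof.* Let $0<M'<M$, choose $h_0\in K$ with $D(h_0)\le-M'$, and put $\lambda=D(h)_+/M'$. Then $D(h+\lambda h_0)\le0$ and $\|A(h+\lambda h_0)\|_1\le\|Ah\|_1+\lambda$. Therefore
$$p(h)\le p(h+\lambda h_0)+\lambda p(h_0)\le(\|Ah\|_1+2\lambda)\sup\nolimits_Kp .$$
Let $M'\to M$. $\square$

**Lemma 7.** *Let*
$$G(h)=\|Ah\|_1-2\sum_{i\in E_+}((Ah)_i)_+-2\sum_{i\in E_-}((Ah)_i)_- .$$
*For admissible data, $\alpha\ge0$, and $h\in X_1$,*
$$\mathcal F_\alpha(x^\dagger+h)-\mathcal F_\alpha(x^\dagger)\ge G(h)+\alpha D(h)-2\delta.\tag{9}$$
*If $G+\alpha D\ge\varrho N$ on $X_1$ with $\varrho>0$, then every minimizer satisfies $R(x_\alpha^\delta-x^\dagger)\le2L\delta/\varrho$.*

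*Proof.* With $v=Ah$ we have $\|v-e-z\|_1-\|e+z\|_1\ge\|v-z\|_1-\|z\|_1-2\delta$. The term $|v_i-z_i|-|z_i|$ equals $|v_i|$ if $z_i=0$. It is at least $-v_i=|v_i|-2(v_i)_+$ if $z_i>0$, and at least $v_i=|v_i|-2(v_i)_-$ if $z_i<0$. Summation proves (9). For a minimizer the left side of (9) is nonpositive. Thus $N(h)\le2\delta/\varrho$, and Lemma 6 applies. $\square$

We first treat fixed sets, by a version of the usual null space argument [8, 12]. For $E\subset I$ let $\kappa(E)=\sup_{h\in K}\sum_{i\in E}|(Ah)_i|$.

**Theorem 8.** *Suppose that $\varrho=\min\{1-\alpha M,\alpha M/2\}-2\kappa(E_+\cup E_-)$ is positive. Then, for all admissible data,*
$$R(x_\alpha^\delta-x^\dagger)\le2L\delta/\varrho .$$
*Moreover, there is a finite set $I_0\subset I$ such that, for $\alpha=2/(3M)$ and every $y^\delta\in\ell^1$,*
$$R(x_\alpha^\delta-x^\dagger)\le8L\sum_{i\in I_0}|y_i^\delta-y_i| .$$

*Proof.* Lemma 6 gives $G(h)\ge\|Ah\|_1-2\kappa(E_+\cup E_-)N(h)$. With (8) this yields $G+\alpha D\ge\varrho N$, and Lemma 7 proves the first claim. Next,
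$$\kappa(I\setminus I_0)\le L\sup_\gamma\omega_\gamma^{-1}\sum_{i\notin I_0}|(A\varphi_\gamma)_i| .$$
By (6), this is at most $1/24$ for a large finite $I_0$. Take $E_\pm=I\setminus I_0$, so that $\varrho\ge1/4$. $\square$

The first rate in (3) is the case $E_\pm=\emptyset$, $\alpha=\delta^\epsilon$.

## 3. Comparison with Random Signs

In this section $H$ denotes a countable set, and $a:H\to\mathbb R$ and $v:H\to\ell^1(I)$ are bounded maps. We use Talagrand's concentration inequality for convex Lipschitz functions [18, Chapter 7] in the following form. If $\|v(h)\|_2\le s$ on $H$, then $Y=\sup_{h}[a(h)+\langle\varepsilon,v(h)\rangle]$ satisfies
$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp(-ct^2/s^2),\qquad\operatorname{Var}Y\le Cs^2.\tag{10}$$
Both (10) and the next lemma reduce to finite $H$ and $I$. For finite $H$ the series over $I$ converge uniformly, and one then exhausts $H$ using bounded convergence.

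The next proof replaces one coordinate at a time, as in the proof of [17, Theorem 4.12]. It avoids the factor 2 that symmetrization would cost.

**Lemma 9.** *Let $g_i:\mathbb R\to\mathbb R$ be independent random functions with Lipschitz constant at most $\lambda>0$. Assume $g_i(0)=0$ and $\mathbb Eg_i(t)=0$ for all $t$. Then, for every convex nondecreasing $F:\mathbb R\to\mathbb R$,*
$$\mathbb EF\Big(\sup_h\Big[a(h)+\sum_ig_i(v_i(h))\Big]\Big)\le\mathbb EF\Big(\sup_h\big[a(h)+\lambda\langle\varepsilon,v(h)\rangle\big]\Big).$$

*Proof.* We condition on all coordinates but one and absorb them into $a$. It then suffices to treat a single function $g$ and scalar $v$. Put
$$b_1=\max_H(a+\lambda v),\qquad b_2=\max_H(a-\lambda v),\qquad t_0=\frac{b_1-b_2}{2\lambda}.$$
On $H$ we have
$$a\le\min\{b_1-\lambda v,\ b_2+\lambda v\}=\frac{b_1+b_2}2-\lambda|v-t_0| .$$
The Lipschitz bound therefore gives
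$$\max_H\,[a+g(v)]\le\frac{b_1+b_2}2+g(t_0).$$
The right side has mean $(b_1+b_2)/2$. It lies between $b_1$ and $b_2$, since $|g(t_0)|\le\lambda|t_0|$. By convexity, the mean of its image under $F$ is at most $(F(b_1)+F(b_2))/2$. This is the assertion. $\square$

**Lemma 10.** *Let $\phi$ be a random concave function on $[0,1)$ with $\phi(0)=0$. Assume $\mathbb E\phi(b)\le0$ and $\operatorname{Var}\phi(b)\le s^2$ for all $b$, where $s>0$. Then $\mathbb E\sup\phi\le13s$.*

*Proof.* For $k\ge1$ put $\phi_k=\phi(2^{-k})$ and $m_k=-\mathbb E\phi_k$. Since $\phi(b)/b$ is nonincreasing,
$$\sup\phi\le2\sup_k(\phi_k)_+,\qquad0\le m_{k+1}\le m_k/2 .$$
Let $n$ be the first index with $m_n\le s$. For $k<n$, the inequality $(t-m_k)_+\le t^2/(4m_k)$ gives $\mathbb E(\phi_k)_+\le s^2/(4m_k)$. These bounds sum to at most $s/2$.

To the left of $2^{-n-1}$, the graph of $\phi$ lies below the line through its points at $2^{-n-1}$ and $2^{-n}$. Hence
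$$\sup_{k\ge n}(\phi_k)_+\le2|\phi_{n+1}|+|\phi_n| .$$
Each of $|\phi_n|$ and $|\phi_{n+1}|$ has mean at most $2s$. Thus $\mathbb E\sup\phi\le2(s/2+6s)$. $\square$

The Lagrange multiplier of the constraint $D(h)\le0$ in the definition of $W$ depends on $\varepsilon$. We now show that a single multiplier works up to an error of order $V$. Interchanges of this kind for Gaussian Euclidean distances appear in [13, 14].

**Lemma 11.** *There is a number $\beta_0\in[0,W]$ such that*
$$U=\sup_{N(h)\le1}\big[\langle\varepsilon,Ah\rangle-W\|Ah\|_1-\beta_0D(h)/M\big]$$
*satisfies $U\ge0$ and $\mathbb E\exp(cU^2/V^2)\le2$.*

*Proof.* For $b>-1$ define
$$Z(b)=\sup\{\langle\varepsilon,Ah\rangle:\|Ah\|_1\le1,\ D(h)\le bM\}.$$
The feasible set is nonempty, and $Z$ is bounded, concave, and nondecreasing. Its mean is nonnegative and equals $W$ at $b=0$. Let $\beta_0\ge0$ be a supergradient of the mean at $0$. Then $0\le\mathbb EZ(b)\le W+\beta_0b$, and letting $b\to-1$ gives $\beta_0\le W$.

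The function $\phi(b)=Z(b)-Z(0)-\beta_0b$ is concave, vanishes at $0$, and has nonpositive mean. For $|b|<1$, every feasible $h$ has $N(h)\le3$. Lemma 6 and (10) then give $\operatorname{Var}\phi(b)\le CV^2$. Applying Lemma 10 on both sides of $0$, we find that $\Phi=\sup_{|b|<1}\phi(b)$ has mean at most $CV$. For $b\ge1$, concavity gives $\phi(b)\le2b\,\phi(1/2)$. Consequently
$$\phi(b)\le(1+2b_+)\Phi\qquad(b>-1).$$

Let $\|Ah\|_1=1$ and $b=D(h)/M$. Then $b\ge-1$ and $N(h)=1+2b_+$. For $b>-1$ we obtain
$$\langle\varepsilon,Ah\rangle-W-\beta_0b\le Z(0)-W+\phi(b)\le\big(|Z(0)-W|+\Phi\big)N(h).$$
The outer inequality also holds for $b=-1$, by passing to the limit from larger values. If $Ah=0$, then $D(h)\ge0$, and the bracket defining $U$ is nonpositive. By homogeneity, $0\le U\le|Z(0)-W|+\Phi$, and so $\mathbb EU\le CV$. By Lemma 6, (10) applies to $U$ with $s=V$, which completes the proof. $\square$

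*Remark 12.* Both $M$ and $W$ can be expressed through the source condition, although we do not use this below. Let $\mathcal S=\{\eta\in\ell^\infty:A^*\eta\in\partial R(x^\dagger)\}$. Then
$$M=\min_{\eta\in\mathcal S}\|\eta\|_\infty,\qquad W=\mathbb E\inf_{\lambda\ge0,\ \eta\in\mathcal S}\|\varepsilon-\lambda\eta\|_\infty .$$
The inequalities "$\le$" follow from $\langle\eta,Ah\rangle\le D(h)$. For the reverse ones, suppose that $\langle\zeta,Ah\rangle\le t\|Ah\|_1+\lambda D(h)$ for all $h$, where $t,\lambda\ge0$. The Hahn–Banach theorem gives $\zeta'$ with $\|\zeta-\zeta'\|_\infty\le t$ and $\langle\zeta',Ah\rangle\le\lambda D(h)$. Apply this to $(\zeta,t,\lambda)=(0,M,1)$ and to $(\varepsilon,Z(0),\lambda)$, where $\lambda M$ is a supergradient of $Z$ at $0$. If $\lambda=0$, add an arbitrarily small positive multiple of an element of $\mathcal S$ to $\zeta'$.

## 4. Convergence Rate and Breakdown for Random Impulses

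**Theorem 13.** *Let Assumption 3 hold, let $E_\pm$ be random with margin $\theta$, and suppose that*
$$\mu=\theta-(1+\theta)W>0 .$$
*Take $\beta_0\in[0,W]$ from Lemma 11, and let*
$$\alpha M=(1+\theta)\beta_0+u,\qquad0<u\le2\mu/3.\tag{11}$$
*With probability at least $1-2\exp(-cu^2/V^2)$, the estimate*
$$R(x_\alpha^\delta-x^\dagger)\le\frac{8L}{u}\,\delta\tag{12}$$
*holds simultaneously for all $\delta\ge0$, all admissible data, and all minimizers.*

*In particular, if $\theta\ge8W$ and $\alpha=\theta/(2M)$, then $R(x_\alpha^\delta-x^\dagger)\le32L\delta/\theta$ with probability at least $1-2\exp(-c\theta^2/V^2)$.*

*Proof.* Put $\rho=(1-\theta)/2$ and
$$g_i(t)=2(1_{E_+}(i)-\rho)\,t_++2(1_{E_-}(i)-\rho)\,t_- .$$
These functions satisfy the hypotheses of Lemma 9 with $\lambda=2(1-\rho)=1+\theta$, and
$$G(h)=\theta\|Ah\|_1-\sum_ig_i((Ah)_i).$$
Define
$$\Delta=\sup_{N(h)\le1}\Big[\sum_ig_i((Ah)_i)-(1+\theta)\big(W\|Ah\|_1+\beta_0D(h)/M\big)\Big].$$
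Lemma 9 gives $\mathbb EF(\Delta)\le\mathbb EF((1+\theta)U)$. We take $F(t)=\exp(ct_+^2/(4V^2))$ with $c$ from Lemma 11, so that the right side is at most 2. By Markov's inequality, the event $\Delta\le u/4$ has the stated probability.

On this event, homogeneity, (11), and (8) give, for every $h$,
$$\begin{aligned}G(h)+\alpha D(h)&\ge\mu\|Ah\|_1+\frac uMD(h)-\frac u4N(h)\\&\ge\Big(\mu-\frac{5u}4\Big)\|Ah\|_1+\frac u{2M}D(h)_+\\&\ge\frac\mu6\|Ah\|_1+\frac u{2M}D(h)_+ .\end{aligned}\tag{13}$$
Since $\mu/6\ge u/4$, the last expression is at least $uN(h)/4$. Lemma 7 yields (12).

If $\theta\ge8W$, then $(1+\theta)\beta_0\le\theta/4$ and $\mu\ge3\theta/4$. The choice $\alpha M=\theta/2$ therefore satisfies (11) with $\theta/4\le u\le\theta/2$. $\square$

We turn to the converse. For disjoint sets $E_\pm$, we say that the method *breaks down* if the following holds. For every $z\in\ell^1$ that is positive on $E_+$, negative on $E_-$, and zero elsewhere, the infimum of $R(x_\alpha^\delta-x^\dagger)$ over all $\alpha>0$ and all minimizers for the data $y+z$ is positive. These data are admissible with $\delta=0$. Breakdown therefore excludes a bound $O(\delta)$ for every parameter choice, even one that uses $x^\dagger$.

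**Theorem 14.** *Let Assumption 3 hold, and consider salt-and-pepper noise with margin $\theta$.*

*(i) If $\mu'=(1-\theta)W-\theta>0$, the method breaks down with probability at least $1-3\exp(-c\mu'^2/V^2)$.*

*(ii) If $\theta\le W/8$, it breaks down with probability at least $c$.*

*Proof.* We first show that breakdown occurs if $G(h)<0$ for some $h\in K$. By dominated convergence,
$$\lim_{t\downarrow0}t^{-1}\big(\|tAh-z\|_1-\|z\|_1\big)=G(h).$$
For small $t>0$ we also have $R(x^\dagger+th)\le R(x^\dagger)$. Hence there is $d_0>0$ such that $\min\mathcal F_\alpha\le\mathcal F_\alpha(x^\dagger)-d_0$ for all $\alpha$. Let $\|A\|$ be the norm of $A$ on $X_1$. For $\alpha\le\|A\|$, the functional is Lipschitz with constant $2\|A\|$, so the error is at least $d_0/(2\|A\|)$. For $\alpha>\|A\|$ its only minimizer is $0$, and the error is $R(x^\dagger)$.

We may realize the noise as $E_\pm=\{i:\chi_i=0,\ \varepsilon_i=\pm1\}$. Here the $\chi_i$ are independent Bernoulli variables of mean $\theta$, independent of $\varepsilon$. For $v=Ah$,
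$$G(h)=-\langle\varepsilon,v\rangle+\sum_i\chi_i\big(|v_i|+\varepsilon_iv_i\big).\tag{14}$$
Write $Z=\sup_{h\in K}\langle\varepsilon,Ah\rangle$.

(i) By (10), we have $Z>W-\mu'/2$ with probability at least $1-2\exp(-c\mu'^2/V^2)$. Condition on such an $\varepsilon$, and fix $h\in K$ with $\langle\varepsilon,v\rangle>W-\mu'/2$. The conditional mean of (14) is
$$\theta\|v\|_1-(1-\theta)\langle\varepsilon,v\rangle\le-\mu'/2 .$$
The $i$th summand in (14) lies in $[0,2|v_i|]$. By Hoeffding's inequality, the conditional probability of $G(h)\ge0$ is at most $\exp(-\mu'^2/(8V^2))$.

(ii) We have $Z\ge0$ and $\mathbb EZ^2\le W^2+CV^2\le CW^2$. The Paley–Zygmund inequality gives $\mathbb P(Z>W/2)\ge c$. Condition on such an $\varepsilon$, and fix $h\in K$ with $\langle\varepsilon,v\rangle>W/2$. The sum in (14) is nonnegative and has conditional mean at most $2\theta\le W/4$. It is therefore at most $W/2$ with probability at least $1/2$, and then $G(h)<0$. $\square$

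**Corollary 15.** *Consider a sequence of problems that satisfy Assumption 3, with $W\to0$ and $V/W\to0$, under salt-and-pepper noise. Fix $\lambda\in(0,1)$. If $\theta\ge(1+\lambda)W$, there is a deterministic $\alpha$ for which $R(x_\alpha^\delta-x^\dagger)\le CL\delta/(\lambda\theta)$ with probability tending to one. If $\theta\le(1-\lambda)W$, the method breaks down with probability tending to one.*

*Proof.* In the first case $\mu/\theta\ge\lambda/(1+\lambda)-W$, so eventually $\mu\ge\lambda\theta/4$. Apply Theorem 13 with $u=2\mu/3$. In the second case eventually $\mu'\ge\lambda W/2$, and Theorem 14(i) applies. $\square$

*Remark 16.* For salt-and-pepper noise, the order $L\delta/\theta$ is the ambiguity inherent in the data. Choose a finitely supported $h\in K$ with $R(h)\ge L/2$, and put $x'=x^\dagger+\delta h/(2\theta)$. With probability at least $1/2$, the $\ell^1$ norm of $Ah$ on the clean set is at most $2\theta$. Take data equal to $y$ on the clean set, to $\max\{y,Ax'\}$ on $E_+$, and to $\min\{y,Ax'\}$ on $E_-$. They are admissible for both $x^\dagger$ and $x'$. Any reconstruction is at distance at least $L\delta/(8\theta)$ from one of the two.

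Theorem 13 also applies when every datum is noisy. The norm of the noise is then replaced by a low quantile.

**Corollary 17.** *Let Assumption 3 hold, let $|I|=m<\infty$, and let the entries $\zeta_i$ of $y^\delta-y$ be independent, identically distributed, and symmetric. Choose $q\ge0$ with $\theta=\mathbb P(|\zeta_i|\le q)\ge8W$, and put $\alpha=\theta/(2M)$. Then*
$$R(x_\alpha^\delta-x^\dagger)\le64Lmq$$
*with probability at least $1-2\exp(-c\theta^2/V^2)-\exp(-\theta m/3)$.*

*Proof.* The sets $E_\pm=\{i:\pm\zeta_i>q\}$ are random with margin $\theta$. By the Chernoff bound, at most $2\theta m$ indices lie outside them, except with probability $\exp(-\theta m/3)$. The data are then admissible with $\delta=2\theta mq$. $\square$

No moment of the noise is required. For Gaussian noise and $\theta\le1/2$, the bound is at most $CL\theta\,\mathbb E\|y^\delta-y\|_1$. This gains a factor of order $\theta$ over the linear rate in (3).

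## 5. Choice of Parameter $\alpha$

The parameter in (11) depends on $x^\dagger$, and a small $u$ gives a large constant in (12). Morozov's principle cannot correct this, because the residual contains the impulses. We therefore measure the discrepancy against the least value of a weakly penalized functional. Fix $\alpha_0\ge0$ and $\tau\ge2$, and put
$$\mathcal E(x)=\mathcal F_{\alpha_0}(x)-\inf\mathcal F_{\alpha_0}.$$
We take $\hat x=x_\alpha^\delta$ for some $\alpha>\alpha_0$ with
$$2\delta\le\mathcal E(x_\alpha^\delta)\le\tau\delta,\tag{15}$$
or we let $\hat x$ solve
$$R(x)\to\min\quad\text{subject to}\quad\mathcal E(x)\le\tau\delta.\tag{16}$$
If $\alpha_0=0$ and $A$ has dense range, these are the usual discrepancy principle and residual method.

**Theorem 18.** *Under the hypotheses of Theorem 13, let $\alpha_0$ satisfy (11). With probability at least $1-2\exp(-cu^2/V^2)$, the following holds for all admissible data. Problem (16) has a solution, and every $\hat x$ given by (15) or (16) satisfies*
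$$R(\hat x-x^\dagger)\le\frac{6(\tau+2)L}{\mu}\,\delta .$$

*Proof.* We work on the event on which (13) holds for $\alpha_0$. By (9),
$$\mathcal F_{\alpha_0}(x^\dagger+h)-\mathcal F_{\alpha_0}(x^\dagger)\ge\frac\mu6\|Ah\|_1-2\delta.\tag{17}$$
Hence $\mathcal E(x^\dagger)\le2\delta$, and $x^\dagger$ is feasible in (16). A solution exists by the compactness argument of Proposition 4, and it satisfies $R(\hat x)\le R(x^\dagger)$.

Under (15) we have $\mathcal F_{\alpha_0}(\hat x)\ge\mathcal F_{\alpha_0}(x^\dagger)$ and $\mathcal F_\alpha(\hat x)\le\mathcal F_\alpha(x^\dagger)$. Subtraction again gives $R(\hat x)\le R(x^\dagger)$.

In both cases $h=\hat x-x^\dagger$ has $D(h)\le0$, so $R(h)\le L\|Ah\|_1$. The left side of (17) is at most $\tau\delta$, and the claim follows. $\square$

The error constant no longer depends on $u$. If $E_\pm=\emptyset$, the same proof works with $\alpha_0=0$ and with $\mu/6$ replaced by $1$, without any condition on $W$.

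## 6. Applications to Ill-Posed Problems

We now estimate the quantities in Section 4 for two classes of operators. Section 6.1 allows any degree of ill-posedness. Section 6.2 makes the dependence on the solution explicit. We write $\asymp$ for two-sided bounds up to constants.

*6.1. Sampled Compact Operators.* Let $\Omega$ be a compact metric space with a Borel probability measure $\nu$. For each $m$ choose points $t_1,\dots,t_m$ whose empirical measures converge weakly to $\nu$. For an operator $T$ with values in $C(\Omega)$, put
$$(Ax)_i=\frac1m(Tx)(t_i),\qquad i=1,\dots,m.\tag{18}$$

**Theorem 19.** *Let $T:X\to C(\Omega)$ be compact, and injective as a map into $L^1(\nu)$. Let $x^\dagger\ne0$ be finitely supported. For all large $m$, Assumption 3 holds and*
$$L\asymp M\asymp1,\qquad W\asymp V\asymp m^{-1/2}.$$
*The constants may depend on $T$, $R$, $x^\dagger$, and the sampling scheme, but not on $m$.*

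*Proof.* We claim that $R(h)\le C\|Ah\|_1$ whenever $D(h)\le0$ and $m$ is large. Otherwise, along a sequence $m\to\infty$, there are $h_m$ with $D(h_m)\le0$, $R(h_m)=1$, and $\|Ah_m\|_1\to0$. A subsequence converges weakly in $X$ to some $h$, and $h\ne0$ by (7). Along it $Th_m\to Th$ uniformly, so $\|Ah_m\|_1\to\|Th\|_{L^1(\nu)}>0$. This is a contradiction.

Thus $M\le L\le C$, and Assumption 3 follows from Proposition 4. Also $M\ge R(x^\dagger)/\|Tx^\dagger\|_\infty$. Each row of $A$ has norm at most $\|T\|/m$ in $X$. Therefore
$$W\le\frac L{\omega_{\min}}\big(\mathbb E\|A^*\varepsilon\|_2^2\big)^{1/2}\le Cm^{-1/2}.$$
Finally, $K$ contains an element with $\|Ah\|_1=1$. Hence $m^{-1/2}\le V\le CW$. $\square$

For fixed $\theta>0$ and large $m$, Theorem 13 now gives the rate $O(\delta)$ with probability at least $1-2e^{-c\theta^2m}$. So any fraction below $1/2$ of randomly located arbitrary values is tolerated, as is any fraction below $1$ of salt-and-pepper noise. The choice $\alpha_0=m^{-1/4}$ satisfies (11) for large $m$. With it, the rule of Section 5 uses only $\delta$ and the data, and it succeeds with probability at least $1-2e^{-c\sqrt m}$.

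For salt-and-pepper noise with $\theta=\lambda m^{-1/2}$, about $\lambda\sqrt m$ data are clean. For large $\lambda$, the bound $32L\delta/\theta$ holds with probability at least $1-2e^{-c\lambda^2}$. For small $\lambda$, the method breaks down with probability at least $c$.

*6.2. Finitely Smoothing Operators and Wavelets.* This setting is close to that of [20]. Let $X=L^2(\mathbb T^d)$, and let $(\varphi_\gamma)$ be a periodized Daubechies basis of class $C^1$. Let $\Lambda_j$ index level $j\ge0$, with the constant function included in level $0$. For $\gamma\in\Lambda_j$ put $\psi_\gamma=2^{jd/2}\varphi_\gamma$. Then
$$\|\psi_\gamma\|_\infty\le C2^{jd},\qquad\|\nabla\psi_\gamma\|_\infty\le C2^{j(d+1)} .$$
The supports at level $j$ lie in cubes of side $C2^{-j}$ with bounded overlap.

For $f=\sum c_\gamma\psi_\gamma$ write $|f|_j=\sum_{\gamma\in\Lambda_j}|c_\gamma|$, so that $|f|_j\le C\|f\|_{L^1}$. Let $B^s$ be the space with norm $\sum_j2^{js}|f|_j$. We fix $r\ge d/2$ and take $\omega_\gamma=2^{j(r-d/2)}$. Then $R$ is the norm of $B^r$.

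Let $a\ge0$ and $\sigma=r+a>d$. We assume that $T:B^r\to B^\sigma$ is an isomorphism and that
$$c\sup_j2^{-ja}|h|_j\le\|Th\|_{L^1}\le C\sum_j2^{-ja}|h|_j.\tag{19}$$
For sufficiently regular wavelets, these assumptions hold for $T=(\mathrm{Id}-\Delta)^{-a/2}$. This follows from the wavelet description of Besov spaces [21], their lifting property, and the embeddings $B^0_{1,1}\subset L^1\subset B^0_{1,\infty}$. We define $A$ by (18) on a uniform grid of $m$ points. Constants now depend only on $T$, $d$, $r$, $a$, and the basis.

We need the Sudakov minoration for random signs [19, Chapter 5]. If $v_1,\dots,v_n\in\mathbb R^m$ satisfy $\|v_k\|_\infty\le b$ and $\|v_k-v_l\|_2\ge s$ for $k\ne l$, then
$$\mathbb E\max_k\langle\varepsilon,v_k\rangle\ge c\min\{s\sqrt{\log n},\ s^2/b\}.\tag{20}$$

**Theorem 20.** *In this setting, let $x^\dagger$ be finitely supported with finest active level $J\ge1$. Let $m\ge C_0J2^{Jd}$, where $C_0$ is a sufficiently large constant. Then (6) and Assumption 3 hold, and*
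$$L\asymp M\asymp2^{J\sigma},\qquad W\asymp\sqrt{\frac{J2^{Jd}}m},\qquad V\le C\sqrt{\frac{2^{Jd}}m},\qquad\kappa(E)\le C\,\frac{|E|\,2^{Jd}}m .$$

*Proof.* We have $\|f\|_\infty\le C\sum_j2^{jd}|f|_j$. Since $\sigma>d$, wavelet series in $B^\sigma$ converge uniformly, and $A$ is bounded. For $\gamma\in\Lambda_k$, the function $f=T\varphi_\gamma/\omega_\gamma$ satisfies $|f|_j\le C\min\{2^{-k\sigma},2^{-j\sigma}\}$. Hence $\|f\|_\infty\le C2^{k(d-\sigma)}$, which proves (6).

*Sampling of wavelets.* Put $Qf=(f(t_i)/m)_i$ and $p_j=2^{jd}/m$. Let $\Pi f$ be the step function equal to $f(t_i)$ on the grid cube centered at $t_i$. Then $\|Qf\|_1=\|\Pi f\|_{L^1}$ and $\|Qf\|_2=m^{-1/2}\|\Pi f\|_{L^2}$. For $\gamma\in\Lambda_j$, the support of $\psi_\gamma$ contains at most $C(1+1/p_j)$ grid points. Therefore
$$\|Q\psi_\gamma\|_\infty\le Cp_j,\qquad\|Q\psi_\gamma\|_2\le C(p_j^{1/2}+p_j),\qquad\|Q\psi_\gamma\|_1\le C(1+p_j).\tag{21}$$
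If $p_j\le1$, then $\psi_\gamma-\Pi\psi_\gamma$ is bounded by $C2^{jd}p_j^{1/d}$ and vanishes outside a set of measure $C2^{-jd}$. Together with (21), this gives
$$\|\psi_\gamma-\Pi\psi_\gamma\|_{L^1}\le C(p_j^{1/d}+p_j)\ \text{ for all }j,\qquad\|\psi_\gamma-\Pi\psi_\gamma\|_{L^2}\le C2^{jd/2}p_j^{1/d}\ \text{ if }p_j\le1.\tag{22}$$

*Bounds for $L$ and $M$.* Let $D(h)\le0$ and $f=Th$. By (7) and (19),
$$R(h)\le2\sum_{j\le J}2^{jr}|h|_j\le C2^{J\sigma}\|f\|_{L^1}.$$
It follows that
$$|f|_j\le Cw_j\|f\|_{L^1},\qquad w_j=\min\{1,2^{(J-j)\sigma}\}.\tag{23}$$
Combining (22) and (23), and using $\sigma>d$, we obtain $\|f-\Pi f\|_{L^1}\le Cp_J^{1/d}\|f\|_{L^1}$. For large $C_0$ this yields
$$\tfrac12\|f\|_{L^1}\le\|Ah\|_1\le2\|f\|_{L^1}.$$
Thus $L\le C2^{J\sigma}$, and Assumption 3 holds. For $\gamma\in S\cap\Lambda_J$, the element $h=-\operatorname{sign}(x^\dagger_\gamma)\psi_\gamma$ has $D(h)=-2^{Jr}$. By (19), it also has $\|Ah\|_1\le C2^{-Ja}$. Hence $M\ge c2^{J\sigma}$.

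*Upper bounds for $V$, $\kappa$, and $W$.* For $h\in K$ we now have $|Th|_j\le Cw_j$. By (21),
$$V\le C\sum_jw_j(p_j^{1/2}+p_j)\le Cp_J^{1/2},\qquad\sup_{h\in K}\|Ah\|_\infty\le C\sum_jw_jp_j\le Cp_J .$$
The second estimate gives the bound for $\kappa(E)$. Since $\log|\Lambda_j|\le C(j+1)$, the maximal inequality for subgaussian variables gives
$$W\le C\sum_jw_j\,\mathbb E\max_{\gamma\in\Lambda_j}|\langle\varepsilon,Q\psi_\gamma\rangle|\le C\sum_jw_j\sqrt{j+1}\,(p_j^{1/2}+p_j)\le C\sqrt{Jp_J}.$$

*Lower bound for $W$.* For $\gamma\in\Lambda_J$ put $h^\gamma=T^{-1}\psi_\gamma$. Then $D(h^\gamma)\le R(h^\gamma)\le C2^{J\sigma}\le CM$ and $\|Ah^\gamma\|_1\le C$. So $N(h^\gamma)\le C$. Lemma 6, applied to the seminorm $|\langle\varepsilon,A\,\cdot\,\rangle|$, yields
$$\mathbb E\max_{\gamma\in\Lambda_J}\langle\varepsilon,Q\psi_\gamma\rangle\le C\,\mathbb E\sup_{h\in K}|\langle\varepsilon,Ah\rangle|\le2CW .$$
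The last step uses $0\in K$ and the symmetry of $\varepsilon$.

Distinct $\psi_\gamma$ at level $J$ have $L^2$ distance $\sqrt2\,2^{Jd/2}$. By (22), the vectors $Q\psi_\gamma$ therefore have mutual distances at least $p_J^{1/2}$ when $C_0$ is large. There are at least $2^{Jd}$ of them. Now (20) and (21) give $W\ge c\min\{\sqrt{Jp_J},1\}=c\sqrt{Jp_J}$. $\square$

The order of the critical margin thus depends on $x^\dagger$ only through its finest level. Since $V/W\le CJ^{-1/2}$, Corollary 15 applies whenever $J\to\infty$ and $J2^{Jd}/m\to0$. In addition, Theorem 8 shows that a fraction $c2^{-Jd}$ of the data may be corrupted at arbitrary locations without contributing to the error bound.

*Remark 21.* For $T=\mathrm{Id}$ and large $J$, no method tolerates a margin of smaller order. Choose $n\ge c2^{Jd}$ wavelets of level $J$ with disjoint supports, and let $x^\dagger$ be one of them. At a grid point where a chosen wavelet $\varphi_\gamma$ is nonzero, the exact datum is either $0$ or $(A\varphi_\gamma)_i$. Let an impulse replace it by the other value whenever $E_\pm$ permits this. That happens independently with probability $(1-\theta)/2$.

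For $\theta\le1/2$, the resulting $n$ distributions of the data have mutual Kullback–Leibler divergences at most $C\theta^2/p_J$. By Fano's inequality [22], any method identifies $x^\dagger$ with average probability at most $(C\theta^2/p_J+\log2)/\log n$. This is below $1/2$ if $\theta\le c\sqrt{Jp_J}$, although $\delta=0$. The argument covers every joint law of $E_\pm$ in Definition 2.

## 7. Conclusion

For a sparse solution that is the unique solution of least weighted $\ell^1$ norm, we have shown that the linear rate of $\ell^1+\ell^1$ regularization persists when randomly located impulses are left out of the noise level. The admissible density is determined by the width $W$. For salt-and-pepper noise, $W$ is the asymptotically exact critical fraction of clean data in the regime $V\ll W\ll1$.

Two questions remain open. Theorem 13 requires $W<1/2$, and the gap between the two thresholds closes only as $W\to0$. For impulses with arbitrary values, our sufficient condition holds unchanged, but we have shown its order to be optimal only in the setting of Remark 21.
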